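# A Short Regret Analysis for Stochastic Graphical Bandits with Adversarial Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit stochastic bandits with graph feedback in which an adaptive adversary may alter the rewards. Lu, Wang, and Zhang (2021) proved a high-probability regret bound for their algorithm Elise in this model. We give a short, self-contained proof of their theorem, with the algorithm, its parameters, and the assumptions unchanged. The key step uses one martingale that is affine in a free parameter. Its slope controls how often an arm is observed, and its value at the empirical mean controls the estimation error, corruption included. A one-step inequality for a single number per epoch then gives the regret bound without case analysis. The two constants in the bound also decrease, from 1732 and 3731 to 160 and 683.

## Introduction

In the multi-armed bandit (MAB) problem, a learner plays one of $K$ arms in each of $T$ rounds and sees only the reward of that arm. Graphical bandits (Mannor and Shamir 2011) add side observations: the arms are the vertices of a graph, and playing an arm also reveals the rewards of its neighbors. When the rewards are stochastic but an adversary can alter them by an unknown total amount $C$, one would like the regret to degrade gradually with $C$. The Elise algorithm of Lu, Wang, and Zhang (2021) achieves this at an additive cost of $O(\alpha C)$, where $\alpha$ is the independence number of the graph.

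Elise is easy to state, but its published analysis takes seven lemmas. It bounds the number of observations, the stochastic noise, and the observed corruption separately, and combines the three bounds to control a ratio. It then carries a discounted sum of past corruptions through an induction, splits the regret into three cases, and rearranges a double sum. It is natural to ask how much of this is necessary.

In this paper, we prove the theorem from two short lemmas. The savings come from three steps.

- **One martingale.** We bound an affine random function at the endpoints of $[0,1]$ and evaluate it at the empirical mean. The random denominator cancels, so it never has to be bounded from below. Noise and corruption need no separate tail bounds.
- **One error per epoch.** A single number measures how far the estimated gaps are from being correct within a factor of two. Summing its one-step inequality once accounts for all corruption.
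- **One square.** The inequality $(x-2y)^2\ge0$ replaces the three cases.

The only probabilistic tools are Markov's inequality and the union bound.

## Related Work

We discuss the analyses closest to ours and the sources of our techniques.

### Stochastic Graphical Bandits

Caron et al. (2012) first studied side observations with stochastic rewards, and Cohen, Hazan, and Koren (2016) obtained bounds in terms of the independence number by exploring on independent sets. Lu, Wang, and Zhang (2021) added adversarial corruptions. Later guarantees under corruption include those of Erez and Koren (2021), Ito, Tsuchiya, and Honda (2022), Dann, Wei, and Zimmert (2023), and Hu and Chen (2025). These results bound the expected regret of other algorithms, so they do not imply the theorem for Elise. We know of no earlier proof of that theorem besides the original one.

### Stochastic Learning with Adversarial Corruptions

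The corruption model is due to Lykouris, Mirrokni, and Paes Leme (2018). Gupta, Koren, and Talwar (2019) introduced BARBAR, the MAB algorithm on which Elise is based. Although their estimator has a denominator fixed in advance, their proof already has the three tail bounds, the discounted sum, and the three cases. Liu, Li, and Li (2021), Ghaffari et al. (2024), and Hu and Chen (2025) modify BARBAR to improve its corruption term.

We keep two insights of Gupta, Koren, and Talwar (2019). Random sampling dilutes corruption by the epoch length, and the estimated gaps are correct within a factor of two up to errors that fade geometrically. Our Lemma 2 condenses the computation inside their induction.

Treating a ratio through an affine function of its candidate value goes back to Fieller (1954); see Owen (2025) for a use in importance sampling. Our exponential moment estimate is the standard one behind the inequalities of Bernstein and of Freedman (1975). Completing a square to produce an inverse gap is familiar from self-bounding arguments (Zimmert and Seldin 2019).

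## Problem Setup

Let $G$ be an undirected graph on the arm set $[K]$, and let $\phi(a)$ consist of $a$ and its neighbors. A set of arms is *independent* if it contains no edge, and $\alpha$ is the largest size of such a set. Round $t$ proceeds as follows.

1. A vector $r_t\in[0,1]^K$ is drawn independently of the past, with $\mathbb E[r_t(a)]=\mu(a)$.
2. Knowing $r_t$ and the whole past, the adversary chooses $\tilde r_t\in[0,1]^K$.
3. Using its past observations and fresh randomness, the learner plays an arm $I_t$. It then sees $\tilde r_t(a)$ for all $a\in\phi(I_t)$.

Let $\mathcal A^*$ be the set of arms with the largest mean, fix $a^*\in\mathcal A^*$, and put $\Delta(a)=\mu(a^*)-\mu(a)$. The regret and the corruption level are

$$
\mathrm R(T)=\sum_{t=1}^T\Delta(I_t),\qquad C=\sum_{t=1}^T\max_{a\in[K]}|\tilde r_t(a)-r_t(a)|.
$$

The level $C$ may be random and is not known to the learner. There may be several optimal arms.

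## Algorithm

We recall Elise from Lu, Wang, and Zhang (2021).

**Algorithm 1 (Elise).** Given $\delta\in(0,1)$ and $T$, set $\lambda=273\ln(3K\delta^{-1}\log_2T)$ and $\tilde\Delta_0(a)=1$ for all $a$. Run epochs $m=1,2,\dots$ as follows, stopping after round $T$.

1. Start with all arms available and $\mathcal I_m$ empty. While an arm is available, add to $\mathcal I_m$ an available arm $b$ with the smallest $\tilde\Delta_{m-1}(b)$, and make all of $\phi(b)$ unavailable. The resulting set $\mathcal I_m$ is independent.
2. Put $S_m=\sum_{a\in\mathcal I_m}\tilde\Delta_{m-1}(a)^{-2}$. For $L_m=\lceil\lambda S_m\rceil$ rounds, draw the arm to play from $\mathcal I_m$ with probabilities $p_m(a)=\tilde\Delta_{m-1}(a)^{-2}/S_m$.
3. For every arm $a$, let $\bar r_m(a)$ be the average of its rewards observed in this epoch, or $0$ if there are none. Set

$$
\hat r_m^*=\max_{a\in[K]}\Big(\bar r_m(a)-\frac{\tilde\Delta_{m-1}(a)}{10}\Big),\qquad
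\tilde\Delta_m(a)=\max\big(2^{-m},\ \hat r_m^*-\bar r_m(a)\big).\tag{1}
$$

**Theorem 1.** *Let*

$$
H=\max_{\mathcal I\text{ independent}}\ \sum_{a\in\mathcal I\setminus\mathcal A^*}\frac1{\Delta(a)}.
$$

*If $T\ge5$, then with probability at least $1-\delta$, Elise satisfies*

$$
\mathrm R(T)\le160\,\alpha C+683\,\ln(3K\delta^{-1}\log_2T)\,H\log_2T.
$$

**Remark 1.** Theorem 1 of Lu, Wang, and Zhang (2021) is this statement with 1732 and 3731 in place of 160 and 683. They abbreviate the bound as $O(\alpha\ln K\ln T+\alpha C)$, suppressing the gaps, $\delta$, and $\ln\ln T$.

**Remark 2.** Both proofs start from the same elementary bounds on the epochs. Their remaining parts correspond as follows.

| Task | Lu, Wang, and Zhang (2021) | This paper |
|---|---|---|
| Counts and empirical means | Three tail bounds and a ratio estimate (Lemmas 2–5) | One tail bound and an identity (Lemma 1) |
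| Estimated gaps | Induction with discounted corruptions (Lemmas 6–7) | A one-step inequality (Lemma 2) |
| Regret | Three cases and a double sum | Inequalities (4) and (5) |

## Theoretical Analysis

We first state the two properties of Elise that we need and then deduce Theorem 1.

### Preliminaries

Let $M$ be the number of epochs begun by round $T$. For the analysis, let the last epoch run to its full length $L_M$, with no corruption after round $T$. This common device (see, e.g., Jin and Zhou 2026) preserves $C$ and cannot decrease the regret. Write $C_m$ for the part of $C$ contributed by epoch $m$.

Note that $\lambda\ge273$. Three facts follow directly from the algorithm.

- **(F1)** We have $2^{-m}\le\tilde\Delta_m(a)\le1$, because empirical means lie in $[0,1]$. The lower bound is attained by the maximizer in (1), and by every arm when $m=0$.
- **(F2)** For each arm $a$, some $b\in\phi(a)\cap\mathcal I_m$ has $\tilde\Delta_{m-1}(b)\le\tilde\Delta_{m-1}(a)$. Indeed, take the arm whose selection made $a$ unavailable.
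- **(F3)** By (F1) and (F2), $S_m\ge4^{m-1}$, so $L_m\ge\lambda4^{m-1}$. Hence $M\le\log_4T$. This is clear if $M=1$, and otherwise $T\ge L_{M-1}\ge\lambda4^{M-2}\ge4^M$.

Define the *error* $\varepsilon_m$ as the smallest nonnegative number such that

$$
\frac{\Delta(a)}2-\varepsilon_m\ \le\ \tilde\Delta_m(a)\ \le\ 2\Delta(a)+2^{-m}+\varepsilon_m\qquad\text{for all }a\in[K].\tag{2}
$$

In particular, $\varepsilon_0=0$. Appendix A proves the following.

**Proposition 1.** *With probability at least $1-\delta$, every epoch $m\in[M]$ has both of these properties.*

*(i) Each arm $a\in\mathcal I_m$ is played at most $\frac54\lambda\,\tilde\Delta_{m-1}(a)^{-2}$ times in the epoch.*

*(ii) The error satisfies*

$$
\varepsilon_m\le\frac3{16}\,\varepsilon_{m-1}+\frac{2C_m}{L_m}.\tag{3}
$$

### Proof of Theorem 1

Work on the event of Proposition 1, and let $W=\lambda\sum_{m=0}^M4^m\varepsilon_m$. Multiply (3) by $\lambda4^m$ and sum over $m\in[M]$. Since $\varepsilon_0=0$ and $\lambda4^m\le4L_m$, we get

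$$
W\le\tfrac34W+8C,\qquad\text{so}\qquad W\le32C.\tag{4}
$$

Let $a$ be a suboptimal arm. The inequality $(\Delta(a)-2\tilde\Delta_m(a))^2\ge0$ and the left side of (2) give

$$
\Delta(a)^2\le4\tilde\Delta_m(a)^2+4\Delta(a)\Big(\frac{\Delta(a)}2-\tilde\Delta_m(a)\Big)\le4\tilde\Delta_m(a)^2+4\Delta(a)\,\varepsilon_m.
$$

Divide by $\Delta(a)\tilde\Delta_m(a)^2$ and use $\tilde\Delta_m(a)\ge2^{-m}$:

$$
\frac{\Delta(a)}{\tilde\Delta_m(a)^2}\le4\Big(\frac1{\Delta(a)}+4^m\varepsilon_m\Big).\tag{5}
$$

Epoch $m+1$ plays only arms of the independent set $\mathcal I_{m+1}$. By Proposition 1(i) and (5),

$$
\mathrm R(T)\le5\lambda\sum_{m=0}^{M-1}\ \sum_{a\in\mathcal I_{m+1}\setminus\mathcal A^*}\Big(\frac1{\Delta(a)}+4^m\varepsilon_m\Big)\le5\lambda MH+5\alpha W.
$$

The theorem follows from (4), $M\le\frac12\log_2T$, and $5\cdot273/2<683$. ∎

## Conclusion and Future Work

We have derived the regret bound of Elise, with smaller constants, from one martingale estimate and one scalar inequality. The martingale argument uses little about the algorithm beyond a fixed observation probability within each epoch. It would be interesting to see whether it also shortens the analyses of the multi-agent and combinatorial variants of BARBAR.

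## A Proof of Proposition 1

The first lemma contains the whole probabilistic part of the proof.

**Lemma 1.** *With probability at least $1-\delta$, every epoch $m\in[M]$ satisfies Proposition 1(i) and*

$$
|\bar r_m(a)-\mu(a)|\le\frac{\tilde\Delta_{m-1}(a)}{10}+\frac{C_m}{L_m}\qquad\text{for all }a\in[K].\tag{6}
$$

*Proof.* Fix an arm $a$ and an index $m\le\log_4T$, and condition on a history after which epoch $m$ begins. This fixes $L_m$ and the quantities

$$
q=\sum_{b\in\phi(a)\cap\mathcal I_m}p_m(b),\qquad n=qL_m,\qquad\eta=\frac{\tilde\Delta_{m-1}(a)}{10}\le\frac1{10}.
$$

By (F2), $n\ge\lambda\tilde\Delta_{m-1}(a)^{-2}$, that is, $\eta^2n\ge\lambda/100$.

Below, $t$ ranges over the rounds of the epoch. Let $O_t$ indicate that $a$ is observed in round $t$, and let $N=\sum_tO_t$. For $x\in[0,1]$, define

$$
X_t(x)=(O_t-q)\big(\tilde r_t(a)-x\big)+q\big(r_t(a)-\mu(a)\big),\qquad Z(x)=\sum_tX_t(x).
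$$

We have $\sum_tO_t\tilde r_t(a)=N\bar r_m(a)$, also when $N=0$. Expanding therefore gives

$$
Z(x)=N\big(\bar r_m(a)-x\big)+n\big(x-\mu(a)\big)-q\sum_t\big(\tilde r_t(a)-r_t(a)\big).\tag{7}
$$

Fix $x$, and let $\mathbb E_t$ denote expectation given everything before round $t$. Even given $r_t$ and $\tilde r_t$ as well, $O_t$ is Bernoulli with mean $q$. So the two summands of $X_t(x)$ are centered and uncorrelated under $\mathbb E_t$, and

$$
\mathbb E_t[X_t(x)]=0,\qquad\mathbb E_t[X_t(x)^2]\le q(1-q)+q^2=q,\qquad|X_t(x)|\le2.
$$

Since $e^z\le1+z+\frac35z^2$ for $|z|\le\frac15$, we obtain $\mathbb E_t[e^{\pm\eta X_t(x)}]\le e^{3\eta^2q/5}$. Iterating over the epoch gives $\mathbb E[e^{\pm\eta Z(x)}]\le e^{3\eta^2n/5}$. By Markov's inequality,

$$
\Pr\big\{|Z(x)|>\eta n\big\}\le2e^{-2\eta^2n/5}\le2e^{-\lambda/250}\le\frac{2\delta}{3K\log_2T}.
$$

Remove the conditioning and take a union bound over $x\in\{0,1\}$, the $K$ arms, and the at most $\frac12\log_2T$ indices $m$. With probability at least $1-\delta$, we have $|Z(0)|\le\eta n$ and $|Z(1)|\le\eta n$ for all arms and epochs. Work on this event.

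Because $Z$ is affine, $|Z(x)|\le\eta n$ holds on all of $[0,1]$, including the random point $x=\bar r_m(a)$. At that point the term containing $N$ in (7) vanishes, which leaves

$$
n\,|\bar r_m(a)-\mu(a)|\le\eta n+qC_m.
$$

Dividing by $n=qL_m$ proves (6).

Identity (7) also gives $N=n+Z(0)-Z(1)\le(1+2\eta)n\le\frac65n$. If $a\in\mathcal I_m$, independence of $\mathcal I_m$ implies that $N$ is the number of plays of $a$ and that $q=p_m(a)$. As $S_m\ge1$ and $\lambda\ge24$,

$$
N\le\frac65\cdot\frac{L_m}{S_m}\,\tilde\Delta_{m-1}(a)^{-2}\le\frac65(\lambda+1)\,\tilde\Delta_{m-1}(a)^{-2}\le\frac54\lambda\,\tilde\Delta_{m-1}(a)^{-2}.
$$

This is Proposition 1(i). ∎

The second lemma is deterministic and concerns a single update.

**Lemma 2.** *If an epoch $m$ satisfies (6), then it satisfies (3).*

*Proof.* Put $\gamma=C_m/L_m$ and $u=\frac15\cdot2^{-m}+\frac1{10}\varepsilon_{m-1}$. The right side of (2) at index $m-1$ says that

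$$
\frac{\tilde\Delta_{m-1}(a)}{10}\le\frac{\Delta(a)}5+u\qquad\text{for all }a\in[K].\tag{8}
$$

By (6), every term in the maximum defining $\hat r_m^*$ is at most $\mu(a^*)+\gamma$. By (6) and (8), the term for $a^*$ is at least $\mu(a^*)-2u-\gamma$, and every arm has $|\bar r_m(a)-\mu(a)|\le\frac15\Delta(a)+u+\gamma$. Subtracting, we get

$$
\tfrac45\Delta(a)-3u-2\gamma\ \le\ \hat r_m^*-\bar r_m(a)\ \le\ \tfrac65\Delta(a)+u+2\gamma.\tag{9}
$$

The right side of (9) and the update (1) give

$$
\tilde\Delta_m(a)\le2\Delta(a)+2^{-m}+\big(\tfrac1{10}\varepsilon_{m-1}+2\gamma\big).
$$

Both $\hat r_m^*-\bar r_m(a)$ and $2^{-m}$ are at most $\tilde\Delta_m(a)$. So the left side of (9) gives $\frac45\Delta(a)\le\frac85\tilde\Delta_m(a)+\frac3{10}\varepsilon_{m-1}+2\gamma$, that is,

$$
\tilde\Delta_m(a)\ge\tfrac12\Delta(a)-\big(\tfrac3{16}\varepsilon_{m-1}+\tfrac54\gamma\big).
$$

Each of the two parenthesized errors is at most $\frac3{16}\varepsilon_{m-1}+2\gamma$. Hence (3) follows from the minimality of $\varepsilon_m$. ∎

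Together, Lemmas 1 and 2 prove Proposition 1.
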